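# The Order of Discretization Invariance: Limits for a Fixed Neural Operator on Random Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

A discretization-invariant neural operator keeps one set of parameters while its mesh is refined. We ask how fast it can approach its continuum limit when integrals are replaced by averages over $J$ independent uniform nodes. The error is the worst case over periodic inputs whose $k$-th Fourier coefficient is at most $k^{-\alpha}$, with $\alpha>1$. Operators that act pointwise are excluded.

If all nonlinearities are $C^2$, no network converges faster than $J^{-1/2}$, even with attention. ReLU networks with continuous, input-independent kernels cannot beat $J^{-\alpha/2}$ by more than a logarithmic factor, and we construct a universal family of them attaining every order below $\alpha/2$. The construction works for all $\alpha$ if the latent layers are integrated exactly, and for $\alpha\le3/2$ if every layer uses the same $J$ nodes. Its kernels are continuous functions, not finite networks. For $\alpha>2+2/d$ we also give a ReLU neural operator with finitely many parameters, on a hidden domain of dimension $d+2$, that beats $J^{-1/2}$.

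## 1 Introduction

The theory of Kovachki et al. (2023) establishes two properties of neural operators. They approximate every continuous operator on compact sets (their Theorem 11), and with fixed parameters they converge under mesh refinement (their Theorem 8). The second statement comes with no rate.

On randomly subsampled meshes, as used by graph neural operators, each integral has an error of order $J^{-1/2}$. The samples contain much more information than this suggests. For the inputs above, least squares with a growing number of basis functions reaches every order below $\alpha-\frac12$ (Krieg and Ullrich, 2021). A deep network might likewise use later layers to cancel the quadrature errors of earlier ones. We study how much cancellation is possible when the network may not change with $J$.

### 1.1 Our Approach

**Smooth Networks.** A fast oscillation of the input and a matching oscillation of the node density together imitate a slow change of the input. A smooth network responds to this product, but its kernels see the two factors too weakly to cancel it. This forces the Monte Carlo rate.

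**ReLU Networks.** ReLU is scale invariant, so a fixed network can contain multipliers for arbitrarily small signals. We use them to build infinitely many corrections into three layers. Each becomes effective once the sampling noise falls within its range. About $\sqrt J$ Fourier modes can be corrected in this way, and an aliasing argument shows that this is the limit.

| Model | Order cannot exceed | Orders attained by a universal family |
|---|---|---|
| $C^2$ nonlinearities | $1/2$ | $1/2$ |
| ReLU, latent layers exact | $\alpha/2$ | all below $\alpha/2$ |
| ReLU, all layers sampled | $\alpha/2$ | all below $\min(\alpha/2,\,3/4)$ |

*Table 1: Convergence orders of fixed nonlocal networks with continuous kernels. The ReLU rows concern input-independent kernels.*

### 1.2 Background and Context

Discretization error is usually bounded layer by layer. Such bounds cannot detect cancellation between layers, so they do not say what the architecture can achieve. Our lower bounds hold for every finite depth and width and every choice of weights. They show that fixing the parameters has a polynomial cost: $\alpha/2$ lies exactly halfway between the Monte Carlo order $1/2$ and the least squares order $\alpha-\frac12$.

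## 2 Problem Setting

### 2.1 Inputs

Let $D=(0,1)^d$, with Lebesgue measure $\nu$. Put $\psi_1=1$ and

$$\psi_{2j}=\sqrt2\cos(2\pi m_j\cdot x),\qquad \psi_{2j+1}=\sqrt2\sin(2\pi m_j\cdot x),$$

where $m_j$ lists the nonzero integer vectors, up to sign, by nondecreasing length. For $\alpha>1$, the set

$$K_\alpha=\Big\{\sum_k a_k\psi_k:\ |a_k|\le k^{-\alpha}\Big\}$$

is convex and compact in $C(\bar D)$. The standard deviations of the Gaussian inputs in Kovachki et al. decay at this rate, with $\alpha=2$ for Burgers' equation and $\alpha=5/4$ for Navier–Stokes.

### 2.2 Neural Operators

A *general* neural operator starts from $v_0(x)=P(x,a(x))$, computes

$$u_t(x)=\int F_t\big(x,y,v_t(x),v_t(y)\big)\,d\nu(y),\qquad v_{t+1}(x)=\Psi_t\big(x,v_t(x),u_t(x)\big)\tag{1}$$

for $0\le t<T$, and returns the scalar function $\mathcal G(a)=Q(v_T)$. States have finitely many channels. All maps are continuous for $x,y\in\bar D$ and locally Lipschitz in the other variables, uniformly in $x,y$.

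The operator is *smooth* if these maps have jointly continuous first and second derivatives in the non-spatial variables. This covers the three kernel types (7)–(9) of Kovachki et al. with tanh or GELU networks. It also covers softmax attention, whose denominators stay away from zero on bounded states.

A *standard* neural operator has layers

$$u_t(x)=\int\kappa_t(x,y)v_t(y)\,d\nu(y),\qquad v_{t+1}=\sigma_t(W_tv_t+b_t+u_t),\tag{2}$$

with constant matrices $W_t$ and continuous $\kappa_t,b_t$. It is a *ReLU neural operator* if each $\sigma_t$ is ReLU and $P,Q$ are finite ReLU networks.

### 2.3 Discretization

Let $x_1,x_2,\dots$ be independent with law $\nu$, and let $\nu_J=J^{-1}\sum_{j\le J}\delta_{x_j}$. Write $\mathcal G(a;\mu)$ for the output when $\mu$ replaces $\nu$ in the layers $t<T_0$. We allow two choices.

- **Full sampling:** $T_0=T$.
- **Input sampling:** $1\le T_0<T$, and layer $T_0-1$ makes no use of $v_{T_0-1}(x)$. In (2) this means $W_{T_0-1}=0$. The later layers, called *latent*, then need no further values of $a$ and are integrated exactly.

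The discretized operator is $\hat{\mathcal G}_J(a)=\mathcal G(a;\nu_J)$. Local terms may read $a$ at the query point.

**Definition 1.** The discretized uniform risk is
$$R_J=\sup_{a\in K_\alpha}\|\hat{\mathcal G}_J(a)-\mathcal G(a)\|_\infty .$$
We say that $\mathcal G$ has *order* $\gamma$ if $\mathbb ER_J=O(J^{-\gamma})$.

This is the risk in Definition 3 of Kovachki et al., applied to their Monte Carlo discretization.

**Definition 2.** An operator $\mathcal G$ is *nonlocal* if there are $a^0,a^1\in K_\alpha$ and $x_0\in\bar D$ with $a^0(x_0)=a^1(x_0)$ and $\mathcal G(a^0)(x_0)\ne\mathcal G(a^1)(x_0)$.

Every sufficiently accurate uniform approximation of a nonlocal operator is nonlocal.

## 3 Convergence Theory

We state the lower bounds first and then the constructions. Proofs are in the appendices.

### 3.1 Lower Bounds

Both theorems hold under either kind of sampling.

**Theorem 3.** *Let $\mathcal G$ be a smooth nonlocal neural operator. There are $a^*\in K_\alpha$, $x_0\in\bar D$ and $c>0$ such that, for all large $J$,*
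$$\mathbb P\big(|\hat{\mathcal G}_J(a^*)(x_0)-\mathcal G(a^*)(x_0)|\ge J^{-1/2}\big)\ge c .$$

Thus one fixed input is slow, however large $\alpha$ is. The proof is in Appendix B.

**Theorem 4.** *Let $\mathcal G$ be a standard nonlocal neural operator. Suppose that either*

1. *$P$, $Q$ and all $\sigma_t$ are continuous and piecewise affine with finitely many pieces, or*
2. *$P$ is affine and $W_0=0$.*

*Then, for some $c>0$ and with probability tending to one,*
$$R_J\ge c\,J^{-\alpha/2}(\log J)^{-\alpha}.$$

The first case contains every ReLU neural operator, including its local terms. The second contains the class $\mathsf{NO}_n$ of Kovachki et al. on $D$, with any locally Lipschitz activation. The proof, in Appendix C, builds a perturbation that the sampled network mistakes for a different one.

### 3.2 Approximation Theorems

Order $1/2$ is easy to attain. The sample mean of $\psi_i a$ estimates $a_i$ with expected worst-case error $O(J^{-1/2})$, and a smooth network of $x$ and finitely many such means is universal. ReLU networks can do better.

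**Theorem 5.** *Let $\mathcal G^\dagger:K_\alpha\to C(\bar D)$ be continuous, let $\eta>0$ and let $\gamma<\alpha/2$. There is a ReLU neural operator $\mathcal G$ with three layers, continuous kernels and all $W_t=0$ such that*
$$\sup_{a\in K_\alpha}\|\mathcal G(a)-\mathcal G^\dagger(a)\|_\infty\le\eta .$$
*It has order $\gamma$ under input sampling with $T_0=1$. If also $\gamma<3/4$, it has order $\gamma$ under full sampling.*

The proof is in Appendix D. Combining the three theorems gives the following.

**Corollary 6.** *Let $\mathcal G^\dagger$ be continuous and nonlocal, and let $\eta$ be small enough. Among networks within $\eta$ of $\mathcal G^\dagger$ on $K_\alpha$, the supremum of orders is $1/2$ for smooth neural operators. For ReLU neural operators it is $\alpha/2$, for all $\alpha>1$ under input sampling and for $1<\alpha\le3/2$ under full sampling.*

The kernels in Theorem 5 have infinitely many pieces. Finitely many parameters suffice to pass the Monte Carlo rate if the hidden domain may differ from $D$, as Section 3 of Kovachki et al. permits.

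**Theorem 7.** *Let $\alpha>2+2/d$. There is a neural operator with $\mathcal G(a)=\int a\,d\nu$ and one hidden ReLU layer, on a box in $\mathbb R^{d+2}$, whose kernels are finite ReLU networks and whose biases are polynomials. It has every order below $\frac12+\frac1{4d+6}$, whether the hidden integral is exact or uses $J$ fresh uniform nodes.*

The proof is in Appendix E.

## 4 Literature Review

**Discretization Error.** Li et al. (2020) bound the Nyström error of a kernel at the Monte Carlo rate. Keriven et al. (2020) prove convergence rates for graph networks on random graphs, and Lanthaler et al. (2024) treat Fourier neural operators on uniform grids. Mis et al. (2026) study Hölder stability with respect to the sampled measure. Subedi and Tewari (2026) use a quantitative form of discretization invariance as a hypothesis for super-resolution. We know of no earlier lower bound covering all fixed networks in these classes, and of no earlier fixed network that beats the Monte Carlo rate on such input sets.

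**Faster Monte Carlo Integration.** Kernel smoothing (Delyon and Portier, 2016), growing families of control variates (Portier and Segers, 2019) and least squares (Krieg and Ullrich, 2021) all beat $J^{-1/2}$ by changing the estimator with $J$. Our Neumann series is an estimator of this kind, related to the higher-order corrections of Robins et al. (2008). What is new is placing all its resolutions inside one Lipschitz network, and determining the cost of doing so.

**Tools.** Integral representations by ridge functions go back to Barron (1993); see Bach (2017) for ReLU. The change of measure in Appendix B is the classical argument against superefficiency. For this and for Hoeffding's decomposition, see van der Vaart (1998). Appendix E uses a Calderón-type reproducing formula.

## 5 Conclusions

On random meshes, the best convergence order of a fixed nonlocal neural operator depends on the regularity of its nonlinearities. Smooth networks stay at the Monte Carlo order. Under the sampling conditions of Corollary 6, ReLU networks recover exactly half of the gap to least squares.

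### 5.1 Future Directions

Under full sampling with $\alpha>3/2$, we only place the best ReLU order in $[3/4,\alpha/2]$. We have not determined the best order for kernels given by finite networks, or for nonsmooth kernels that depend on the state. Our constants depend on the network, so it also remains to find the mesh size at which saturation begins.

## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.
- B. Delyon, F. Portier. Integral approximation by kernel smoothing. *Bernoulli* 22, 2016.
- N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
- N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, A. Anandkumar. Neural operator: learning maps between function spaces with applications to PDEs. *JMLR* 24, 2023. arXiv:2108.08481.
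- D. Krieg, M. Ullrich. Function values are enough for $L_2$-approximation. *Found. Comput. Math.* 21, 2021.
- S. Lanthaler, A. Stuart, M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.
- Z. Li et al. Neural operator: graph kernel network for partial differential equations. arXiv:2003.03485, 2020.
- S. D. Mis, T. Teolis, I. Dokmanić, M. Lassas, M. de Hoop. All roads lead to Markov kernel networks. arXiv:2611.10051, 2026.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- F. Portier, J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 2019.
- J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
- U. Subedi, A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.
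- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix A

Constants $c,C$ may depend on the network, $\alpha$ and $d$, but never on $J$. States are bounded uniformly over $a\in K_\alpha$ and over probability measures $\mu$, so all maps in (1) are Lipschitz on the relevant ranges.

**Lemma 8.** *Let $a\in K_\alpha$ and $x_0\in\bar D$. Draw the nodes from any probability measure $\mu$, with empirical measure $\mu_J$, and put $\omega=\nu+\mu_J+\delta_{x_0}$. Let $u_t,v_t$ be the states of $\mathcal G(a;\mu)$, and $\hat u_t,\hat v_t$ those of $\mathcal G(a;\mu_J)$. Then, with $C$ independent of $a$ and $\mu$,*
$$\mathbb E\|\hat u_t-u_t\|_{L^2(\omega)}^2+\mathbb E\|\hat v_{t+1}-v_{t+1}\|_{L^2(\omega)}^2\le C/J .$$

*Proof.* For a sampled layer let $e_t(x)=\int F_t(x,y,v_t(x),v_t(y))\,d(\mu_J-\mu)(y)$. For a latent layer let $e_t=0$. The integrand is bounded and nonrandom, so $\mathbb E|e_t(x)|^2\le C/J$ for fixed $x$. The same holds for $x=x_i$ after conditioning on $x_i$, since that node contributes $O(1/J)$. Finally,
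$$|\hat u_t-u_t|(x)+|\hat v_{t+1}-v_{t+1}|(x)\le C\big(|\hat v_t-v_t|(x)+\|\hat v_t-v_t\|_{L^1(\omega)}+|e_t(x)|\big).$$
Induct from $\hat v_0=v_0$. ∎

## Appendix B

*Proof of Theorem 3.* Absorb $Q$ into the last layer. Take $a^0,a^1,x_0$ from Definition 2. After multiplying both inputs by a factor close to one, we may assume that they lie in $(1-\theta)K_\alpha$ for some $\theta>0$. Put $\phi=a^1-a^0$, so that $\phi(x_0)=0$. By the mean value theorem, some $a$ on the segment between them satisfies $(\mathcal G'(a)\phi)(x_0)\neq0$.

**Linearization.** Evaluate all coefficients at the states of $\mathcal G(a)$. The derivative of layer $t$ is $M_t+N_t$, where
$$M_t(x)=\partial_v\Psi_t+\partial_u\Psi_t\int\partial_3F_t\,dy,\qquad (N_tw)(x)=\partial_u\Psi_t\int\partial_4F_t\,w(y)\,dy .$$
Here $\partial_3$ and $\partial_4$ differentiate in $v_t(x)$ and $v_t(y)$. Define continuous functions by $s_0=\partial_aP$, $w_0=0$ and
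$$s_{t+1}=M_ts_t,\qquad w_{t+1}=(M_t+N_t)w_t+N_t(s_t\phi).\tag{3}$$
The derivative of $v_t$ in the direction $\phi$ is $s_t\phi+w_t$. Hence $w_T(x_0)\ne0$. Under input sampling $M_{T_0-1}=0$, so $s_t=0$ in all latent layers.

**Two oscillations.** Let $h_k=\phi\psi_k-\int\phi\psi_k\,d\nu$, and consider the states of $\mathcal G(a+\tau\psi_k;(1+\epsilon h_k)\nu)$. They are $C^2$ in $(\tau,\epsilon)$. We claim that at $\tau=\epsilon=0$, uniformly in $x$ as $k\to\infty$,
$$\partial_\tau v_t=s_t\psi_k+o(1),\qquad \partial_\epsilon v_t,\ \partial_\epsilon u_t=o(1),\qquad \partial_\tau\partial_\epsilon v_t=w_t+o(1).\tag{4}$$

The bounded sequences $\psi_k$, $h_k$ and $\psi_k^2-1$ tend weakly to zero. Their integrals against a continuous kernel therefore tend to zero uniformly. The first two assertions of (4) follow by induction.

For the third, differentiate (1) twice. Every term with a second derivative of $F_t$ or $\Psi_t$ contains a bounded $\tau$-derivative and a factor $\partial_\epsilon v_t$ or $\partial_\epsilon u_t$, so it is $o(1)$. What remains is $(M_t+N_t)\partial_\tau\partial_\epsilon v_t$ and, in a sampled layer,
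$$\partial_u\Psi_t\int\big(\partial_3F_t\,\partial_\tau v_t(x)+\partial_4F_t\,\partial_\tau v_t(y)\big)h_k(y)\,dy=N_t(s_t\phi)+o(1).$$
In a latent layer this term is absent and $s_t=0$. Comparison with (3) proves (4).

Fix $k$ so large that the mixed derivative of the output at $x_0$ is nonzero, and write $h=h_k$. For some small $\tau$, the input $a^*=a+\tau\psi_k$ lies in $K_\alpha$, and
$$f(\epsilon)=\mathcal G(a^*;(1+\epsilon h)\nu)(x_0)$$
satisfies $f'(0)\ne0$.

**Change of measure.** Let $\hat f=\hat{\mathcal G}_J(a^*)(x_0)$, a function of the nodes. Draw them from $\mu=(1+\epsilon h)\nu$ with $\epsilon=M/\sqrt J$. By Lemma 8, $|\hat f-f(\epsilon)|\le C_0/\sqrt J$ with probability at least $1/2$, where $C_0$ does not depend on $M$.

Choose $M=(C_0+2)/|f'(0)|$. For large $J$, the event $A=\{|\hat f-f(0)|\ge J^{-1/2}\}$ then has $\mathbb P_\mu(A)\ge1/2$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb P_\mu(A)^2\le\mathbb P_\nu(A)\,(1+\epsilon^2\|h\|_2^2)^J\le\mathbb P_\nu(A)\,e^{M^2\|h\|_2^2}.\qquad∎$$

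## Appendix C

We first construct a function that resembles $0$ under $\nu$ and $\tau\phi$ under $\nu_J$.

**Lemma 9.** *Fix $\phi\in C(\bar D)$. Let $n\sim\sqrt J\log J$ be odd, let $\tau>0$, and put*
$$g=\tau\,\frac Jn\sum_{k\le n}\Big(\int\phi\psi_k\,d(\nu_J-\nu)\Big)\psi_k .$$

1. *With probability tending to one, the coefficients of $g$ are at most $C\tau/\sqrt{\log J}$ in modulus, and $\|g\|_\infty\le\tau\sqrt n$.*
2. *For every nonrandom measurable $f:\bar D^2\to[-1,1]$ and every fixed $x$,*
$$\mathbb E\Big|\int f(x,\cdot)\,g\,d\nu\Big|+\mathbb E\Big|\int f(x,\cdot)(g-\tau\phi)\,d\nu_J\Big|\le\frac{C\tau}{\log J}.$$
*The bound on the second term also holds when $x$ is a node.*

*Proof.* Let $\Pi(y,y')=\sum_{k\le n}\psi_k(y)\psi_k(y')$, and write $\Pi$ also for the associated projection. Since $n$ is odd, $\Pi(y,y)=\int\Pi(y,y')^2dy'=n$. Put
$$H(y,y')=\Pi(y,y')\phi(y')-(\Pi\phi)(y).$$
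Then $g=\frac\tau n\sum_jH(\cdot,x_j)$. For fixed $y$, the summands $H(y,x_j)$ are centered, with modulus and variance at most $Cn$.

Hoeffding's inequality and a union bound give the estimate on the coefficients. Bernstein's inequality on a grid of spacing $J^{-2}$ gives
$$|g|\le C\tau\big(\sqrt{J\log J/n}+\log J\big)=o(\tau\sqrt n)$$
on that grid. Since $g/\tau$ is $CJ^2$-Lipschitz, part 1 follows.

For part 2, fix $x$ and write $f=f(x,\cdot)$. The function $H_1(y')=\int f(y)H(y,y')\,dy$ equals $\phi\,\Pi f$ minus its mean, so $\|H_1\|_2\le C$. Hence $\int fg\,d\nu=\frac\tau n\sum_jH_1(x_j)$ has root mean square at most $C\tau\sqrt J/n$. Next,
$$\int f(g-\tau\phi)\,d\nu_J=\frac{\tau}{nJ}\sum_{i\ne j}f(x_i)H(x_i,x_j)-\frac\tau n\int f\,\Pi\phi\,d\nu_J .$$
The last term is $O(\tau/\sqrt n)$. Write $f(y)H(y,y')=H_1(y')+H_2(y,y')$. Then $H_2$ is centered in each variable and $\|H_2\|_2^2\le Cn$. So the double sum has root mean square at most $C(J^{3/2}+J\sqrt n)$, which gives the bound.

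If $x=x_1$, the pairs containing the index $1$ contribute $O(\tau/\sqrt n)$ in expected modulus. Condition on $x_1$ and apply the same estimate to the other pairs. ∎

We next separate the local and nonlocal parts of the network. Collect its *fields* into the vector
$$\mathbf u^a(x)=\big(x,(b_0+u_0)(x),\dots,(b_{T-1}+u_{T-1})(x)\big).$$
Then $v_t(x)=\Phi_t(a(x),\mathbf u^a(x))$, where $\Phi_t(z,\mathbf u)$ involves only $z$, $x$ and the fields of earlier layers. The output has the same form, with a map $\Phi_{T+1}$.

In case 1 of Theorem 4, all $\Phi_t$ are locally affine off finitely many hyperplanes. Those not parallel to the $z$-axis are graphs $z=\Lambda(\mathbf u)$. On any open box that misses these graphs,
$$\Phi_t(z,\mathbf u)-\Phi_t(z',\mathbf u)=s_t\,(z-z')\tag{5}$$
with a constant $s_t$. Indeed, $\Phi_t$ is affine in $z$ there, and its slope is a continuous function of $\mathbf u$ with finitely many values. In case 2, (5) holds everywhere and we take no graphs.

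Call $x$ *$r$-critical* for $a$ if $|a(x)-\Lambda(\mathbf u^a(x))|\le r$ for one of these $\Lambda$.

**Lemma 10.** *There are $x_0\in\bar D$, $\phi\in C(\bar D)$ with $\phi(x_0)=0$, and $\theta,c,C>0$ with the following property. Whenever $1/\tau\in\mathbb N$ and $r$ is small, there is an input $a$ such that $a,a+\tau\phi\in(1-\theta)K_\alpha$,*
$$\mathcal G(a+\tau\phi)(x_0)-\mathcal G(a)(x_0)\ge c\tau,$$
*and the $r$-critical set $Z$ of $a$ satisfies $\nu(Z)\le Cr$ and $x_0\notin Z$.*

*Proof.* Choose $a^0,a^1\in(1-2\theta)K_\alpha$ as in Appendix B, ordered so that $\mathcal G(a^1)(x_0)>\mathcal G(a^0)(x_0)$. Put $\phi=a^1-a^0$.

The kernels are bounded, so by induction each map $a\mapsto\Lambda(\mathbf u^a(x))$ is $L$-Lipschitz in the $L^2$ norm, with $L$ independent of $x$. Fix an odd $m$ with $\sqrt m\ge L+1$. Let $p$ be uniform in a small $L^2$ ball about $0$ in $\operatorname{span}(\psi_1,\dots,\psi_m)$. Choose the radius so that $p\in\theta K_\alpha$ and
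$$\mathcal G(a^1+p)(x_0)-\mathcal G(a^0+p)(x_0)\ge2c>0 .$$
Let $a=a^0+p+i\tau\phi$, with $i$ independent and uniform in $\{0,\dots,1/\tau-1\}$.

Fix $x$, and move $p$ in the unit direction $m^{-1/2}\sum_{k\le m}\psi_k(x)\psi_k$. Then $a(x)-\Lambda(\mathbf u^a(x))$ increases at rate at least $\sqrt m-L\ge1$. By Fubini's theorem, $x$ is critical with probability at most $Cr$. Thus $\mathbb E(\nu+\delta_{x_0})(Z)\le Cr$.

By telescoping, the increment $\mathcal G(a+\tau\phi)(x_0)-\mathcal G(a)(x_0)$ has mean at least $2c\tau$. It is at most $C\tau$, so it exceeds $c\tau$ with probability bounded below. Markov's inequality now gives a realization that also has $(\nu+\delta_{x_0})(Z)\le C'r<1$. ∎

*Proof of Theorem 4.* Take $n$ as in Lemma 9, fix $0<\epsilon<\min(\alpha-1,1/6)$, and set
$$\tau=1/\lceil n^\alpha\rceil,\qquad r=n^{-1/2-\epsilon}.$$
Take $a,\phi,x_0,Z$ from Lemma 10 and $g$ from Lemma 9. Work on the event in part 1 of Lemma 9. There $a+g\in K_\alpha$ for large $J$. Adding $g$ or $\tau\phi$ moves the input and all fields, sampled or exact, by at most $C\tau\sqrt n=o(r)$.

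For $y\notin Z$, (5) holds on a box of radius $c_1r$ about $(a(y),\mathbf u^a(y))$. Call the slopes $s_t(y)$, and put $s_t=0$ on $Z$. These functions are bounded and nonrandom, and they vanish in latent layers.

Let $\omega=\nu+\nu_J+\delta_{x_0}$ and $Z'=Z\cup\{|\hat{\mathbf u}^a-\mathbf u^a|>c_1r/2\}$. By Lemma 8,
$$\mathbb E\,\omega(Z')\le Cr+\frac C{Jr^2}\le Cr .$$

Let $d_t=|\hat u_t^{a+g}-\hat u_t^{a+\tau\phi}|$. Use (5) off $Z'$ and the Lipschitz bound on $Z'$ to get
$$\big|\hat v_t^{a+g}-\hat v_t^{a+\tau\phi}-s_t(g-\tau\phi)\big|\le C\sum_{t'<t}d_{t'}+C\tau\sqrt n\,\mathbf 1_{Z'} .\tag{6}$$
Integrating against $\kappa_t$ gives
$$\|d_t\|_{L^1(\omega)}\le\Big\|\int\kappa_t(\cdot,y)s_t(y)(g-\tau\phi)(y)\,d\nu_J(y)\Big\|_{L^1(\omega)}+C\sum_{t'<t}\|d_{t'}\|_{L^1(\omega)}+C\tau\sqrt n\,\omega(Z').$$
The first term has expectation $o(\tau)$ by Lemma 9. So does the last, because $r\sqrt n\to0$. By induction, $\|d_t\|_{L^1(\omega)}=o_{\mathbb P}(\tau)$ for every $t$.

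Also $x_0\notin Z'$ with probability tending to one. Apply (6) to the output, with $s=s_{T+1}(x_0)$:
$$\hat{\mathcal G}_J(a+g)(x_0)-\hat{\mathcal G}_J(a+\tau\phi)(x_0)=s\,g(x_0)+o_{\mathbb P}(\tau).$$
Repeat the argument for the exact network and the inputs $a+g$ and $a$. It uses $Z$, the measure $\nu+\delta_{x_0}$ and the first estimate in part 2 of Lemma 9, and gives
$$\mathcal G(a+g)(x_0)-\mathcal G(a)(x_0)=s\,g(x_0)+o_{\mathbb P}(\tau).$$
Subtracting the two identities,
$$2R_J\ge\mathcal G(a+\tau\phi)(x_0)-\mathcal G(a)(x_0)-o_{\mathbb P}(\tau)\ge c\tau-o_{\mathbb P}(\tau).$$
Since $\tau\sim J^{-\alpha/2}(\log J)^{-\alpha}$, the theorem follows. ∎

## Appendix D

We first compute one coefficient $a_i$. Fix $0<\epsilon\le\alpha-1$ and an integer $q\ge\alpha/\epsilon$. Constants may depend on $i,\epsilon,q$. Put
$$E_{jk}=\int\psi_j\psi_k\,d\nu_J-\delta_{jk},\qquad \hat a_j=\int\psi_ja\,d\nu_J=a_j+\sum_kE_{jk}a_k .$$
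By Hoeffding's inequality, with probability at least $1-J^{-\alpha}$ we have $|E_{jk}|\le C\sqrt{\log(Jjk)/J}$ for all $j,k$. On this event, with $\lambda=C_1\sqrt{\log J/J}$,
$$|E_{jk}|\le\lambda,\qquad\sum_{k'>n}(k')^{-\alpha}|E_{jk'}|\le\lambda(n+1)^{1-\alpha}\qquad(j,k\le J,\ 0\le n\le J).\tag{7}$$

For $\ell\ge0$ let $n_\ell=2^\ell i$ and $\rho_\ell=n_\ell^{-1-\epsilon}$. Restricting $E$ and $\hat a$ to indices at most $n_\ell$, define the polynomials
$$A_\ell=\sum_{r=0}^q\big((-E)^r\hat a\big)_i,\qquad A_{-1}=\hat a_i,\qquad B_\ell=A_\ell-A_{\ell-1},$$
and the box
$$X_\ell=\{(E,\hat a):\ |E_{jk}|\le\rho_\ell,\ |\hat a_k|\le2k^{-1-\epsilon}\text{ for }j,k\le n_\ell\}.$$
Call $\ell$ *active* if $\lambda\le\rho_\ell$. For large $J$ the active levels are $0,\dots,L$, with $n_L\asymp\lambda^{-1/(1+\epsilon)}$.

**Lemma 11.** *Assume (7), and let $\ell$ be active. For all $a\in K_\alpha$ we have $(E,\hat a)\in X_\ell$ and*
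$$|A_\ell-a_i|+|B_\ell|\le C_2\lambda n_\ell^{1-\alpha}\le h_\ell:=C_2n_\ell^{-\alpha}.$$

*Proof.* The first claim follows from $|\hat a_k-a_k|\le\lambda\le\rho_\ell$. Write $n=n_\ell$. On the first $n$ indices, $\hat a=(I+E)a+e$ with $|e|_\infty\le\lambda n^{1-\alpha}$. Also $\|E\|_{\infty\to\infty}\le n\lambda\le n^{-\epsilon}$. Therefore
$$|A_\ell-a_i|\le(n\lambda)^{q+1}+(q+1)\lambda n^{1-\alpha}\le(q+2)\lambda n^{1-\alpha}.$$
The bound on $B_\ell$ follows by subtraction. ∎

The next lemma represents $B_\ell$ with weights that decay geometrically in $\ell$. Let $S_\ell=\{y\in\bar D:\frac1{\ell+2}\le y_1\le\frac1{\ell+1}\}$ and $e_\ell=\nu(S_\ell)$.

**Lemma 12.** *There are functions $w_\ell(y)$, $b_\ell(y)$ and linear forms $\Lambda_{\ell,y}$, continuous in $y$ and zero off $S_\ell$, such that $B_\ell=\int w_\ell f_\ell\,d\nu$ on $X_\ell$, where*
$$f_\ell(y)=\big(\Lambda_{\ell,y}(E,\hat a)-b_\ell(y)\big)_+-\big(\Lambda_{\ell,y}(0,\hat a)-b_\ell(y)\big)_+ .$$
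*Moreover $|w_\ell|\le Cn_\ell^{-\epsilon}/e_\ell$. Both $|b_\ell|$ and the sum of the moduli of the coefficients of $\Lambda_{\ell,y}$ are at most $C$.*

*Proof.* Let $r\ge1$ and $\xi\in[-1,1]^{r+1}$. Combine polarization with the identity $t_+^{r+1}=r(r+1)\int_0^{r+1}(t-z)_+z^{r-1}dz$, valid for $t\le r+1$. This gives
$$\xi_0\cdots\xi_r=\frac{1}{2^r(r-1)!}\sum_{\varsigma\in\{\pm1\}^{r+1}}\varsigma_0\cdots\varsigma_r\int_0^{r+1}(\varsigma\cdot\xi-z)_+\,z^{r-1}\,dz .\tag{8}$$

Write $n=n_\ell$ and $\rho=\rho_\ell$. The polynomial $B_\ell$ is a signed sum of monomials $E_{ik_1}\cdots E_{k_{r-1}k_r}\hat a_{k_r}$, with $1\le r\le q$ and indices at most $n$. If $\ell\ge1$, some index exceeds $n/2$.

Divide each factor by its range in $X_\ell$, apply (8), and multiply the argument of the ReLU by $\rho$. Since $\rho$ is the smallest range, the monomial becomes a bounded number of terms
$$\int_0^{r+1}c(z)\,(\Lambda(E,\hat a)-\rho z)_+\,dz,\qquad\|c\|_\infty\le C\rho^{r-1}k_r^{-1-\epsilon},$$
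where the moduli of the coefficients of $\Lambda$ sum to at most $q+1$. For $r=1$, the norms $\|c\|_\infty$ sum to at most $Cn^{-\epsilon}$, because $k_1>n/2$ when $\ell\ge1$. For $r\ge2$, they sum to at most $C(n\rho)^{r-1}\le Cn^{-\epsilon}$.

Assign to the terms disjoint closed intervals inside $(\frac1{\ell+2},\frac1{\ell+1})$, with lengths proportional to $\|c\|_\infty$ and total length $e_\ell/2$. On each interval substitute $z=\chi(y_1)$, where $\chi$ is a rescaling of a fixed increasing $C^1$ map whose derivative vanishes at both ends. Put $w_\ell=c(\chi)\chi'$, $b_\ell=\rho\chi$ and $\Lambda_{\ell,y}=\Lambda$ there.

In the gaps put $w_\ell=0$ and interpolate $b_\ell$ and $\Lambda_{\ell,y}$ linearly, reaching zero at the ends of $S_\ell$. Finally, subtract the same representation at $E=0$, where $B_\ell$ vanishes. ∎

*Proof of Theorem 5.* Let $P(a)=(a,1)$. Let $\beta_\ell$ be the tent in $y_1$ of height one supported on $S_\ell$, so that $\int\beta_\ell^2\,d\nu=e_\ell/3$. Clipping to $[-h_\ell,h_\ell]$ is given by
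$$\operatorname{clip}_\ell(t)=(t+h_\ell)_+-(t-h_\ell)_+-(h_\ell)_+ .$$

**The network.** Two channels carry $(\pm\hat a_i)_+$. They are constant in space, so constant kernels pass them on without error. The other channels are as follows.

1. On $S_\ell$, the first layer computes $e_\ell$ times each of the two ReLUs in $f_\ell$. Its kernel there combines the functions $\psi_j\psi_k$ and $\psi_k$. Kernel and bias are $O(e_\ell)$.
2. The second layer applies the kernel $\sum_\ell e_\ell^{-3}\beta_\ell(x)w_\ell(y)$ to their difference. On $S_\ell$ this gives $e_\ell^{-2}\beta_\ell\tilde B_\ell$, where $\tilde B_\ell$ is the exact or sampled integral of $w_\ell f_\ell$. With biases $\pm e_\ell^{-2}\beta_\ell h_\ell$, three ReLU channels combine to $e_\ell^{-2}\beta_\ell\operatorname{clip}_\ell(\tilde B_\ell)$.
3. The third layer integrates this combination against $\sum_\ell3e_\ell\beta_\ell(y)$ and adds $\hat a_i$.

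The level-$\ell$ part of each kernel and bias tends to zero uniformly, since $e_\ell\asymp(\ell+1)^{-2}$ while $n_\ell$ grows geometrically. So all kernels and biases are continuous. None depends on $J$. The network computes
$$\tilde a_i=\hat a_i+\sum_\ell m_\ell\operatorname{clip}_\ell(\tilde B_\ell).$$
Here $m_\ell=1$ under input sampling, and $m_\ell=3e_\ell^{-1}\int\beta_\ell^2\,d\nu_J\le3/e_\ell$ under full sampling. In the continuum $E=0$, so $f_\ell=0$ and the result is exactly $a_i$.

**The error.** On the event (7), Lemma 11 gives
$$|\tilde a_i-a_i|\le h_L+\sum_{\ell>L}m_\ell h_\ell+\sum_{\ell\le L}\big(|m_\ell-1|\,|B_\ell|+m_\ell|\tilde B_\ell-B_\ell|\big).\tag{9}$$
The first two terms are $O(\lambda^{\alpha/(1+\epsilon)}\log^2J)$. Under input sampling the last sum vanishes by Lemma 12.

Under full sampling, $f_\ell$ depends on the same nodes that integrate it, so we bound the quadrature error uniformly in $(E,\hat a)$. The products $\psi_j\psi_k$ with $j,k\le n_\ell$ span a space of dimension at most $Cn_\ell$. Hence $(E,\hat a)$ lies in a nonrandom linear space of dimension at most $Cn_\ell$.

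The part of this space where $|E_{jk}|\le\lambda$ and $|\hat a_k|\le2$ has a $1/J$-net of size $\exp(Cn_\ell\log J)$ in the maximum norm. On this part, $w_\ell f_\ell$ is bounded by $C\lambda$ and is $C$-Lipschitz in $(E,\hat a)$. Hoeffding's inequality therefore gives, for all active $\ell$ and outside probability $O(J^{-\alpha})$,
$$|\tilde B_\ell-B_\ell|\le C\lambda\sqrt{n_\ell\log J/J}+C/J\le C\lambda^{3/2},\qquad|m_\ell-1|\le C\lambda/e_\ell .$$
Since $|B_\ell|\le C\lambda$, the last sum in (9) is $O(\lambda^{3/2}\log^3J)$.

The output is always bounded, so the exceptional events cost $O(J^{-\alpha})$ in expectation. Choosing $\epsilon$ with $\alpha/(2+2\epsilon)>\gamma$ gives the stated orders for $a_i$.

**Universality.** By uniform continuity on $K_\alpha$, truncating $a$ to its first $m$ coefficients changes $\mathcal G^\dagger(a)$ by at most $\eta/2$ when $m$ is large. Run the networks for $i\le m$ in parallel. Let the last layer output $(\pm\tilde a_i)_+$ and, through its bias, the coordinates of $x$.

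ReLU networks are dense in the continuous functions on a compact subset of Euclidean space (Pinkus, 1999). So we may choose $Q$ within $\eta/2$ of
$$(x,a_1,\dots,a_m)\mapsto\mathcal G^\dagger\Big(\sum_{i\le m}a_i\psi_i\Big)(x).$$
Since $Q$ is Lipschitz, the orders are preserved. ∎

## Appendix E

*Proof of Theorem 7.* Since $\alpha>2+2/d$, the set $K_\alpha$ is bounded in $C^{d+2}$. By solving a Vandermonde system, choose a finite combination $\varphi$ of dilates of $(1-|x|_\infty)_+$ with integral one and vanishing moments of orders $1,\dots,d+1$.

Let $\varphi_h$ be the periodization of $h^{-d}\varphi(\cdot/h)$. For $h\le2$, the kernel $h^{d+1}\varphi_h(x-y)$ is a finite combination of functions $(jh-|x-y+m|_\infty)_+$. It is therefore a finite ReLU network in $(x,y,h)$.

**A formula for the sampling error.** Let $\zeta=\nu_J-\nu$ and $p(h)=\int(\varphi_h*\zeta)(\varphi_h*a)\,dx$. Then $p(0+)=\int a\,d\zeta$, and
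$$p(0+)\log2=\int_0^1\frac{p(h)-p(2h)}h\,dh+\int_1^2\frac{p(h)}h\,dh .$$
Put $\tau=h^{2d+3}$ and
$$(u,v)=\begin{cases}h^{d+1}\big((\varphi_h+\varphi_{2h})*\zeta,\ c(\varphi_h-\varphi_{2h})*a\big),&0<h<1,\\ h^{d+1}\big(\varphi_h*\zeta,\ c\,\varphi_h*a\big),&1<h<2.\end{cases}$$
By Taylor's theorem, $|v|\le\tau/2$ on $K_\alpha$ for a small constant $c$. Since $\varphi$ is even,
$$c\log2\int a\,d\zeta=\int_0^2\!\!\int_D\frac{uv}\tau\,dx\,dh .\tag{10}$$

**The network.** Let
$$\Delta(u,v,\theta)=(u+v-\theta)_+-(v-\theta)_+-(u-\theta)_++(-\theta)_+ .$$
Then $|\Delta|\le|u|$, and $\int_{-1}^1\Delta(u,v,\tau z)\,dz=uv/\tau$ whenever $|u|+|v|\le\tau$.

From the input $(a,1)$, the first layer computes $u$, the sampled version $\hat v$ of $v$, and the four ReLUs, with polynomial biases. After a shift, the two ranges of $h$ occupy separate channels on the box $D\times(0,1)\times(-1,1)$. Two constant channels carry $\int a\,d\nu_J$. A constant kernel then returns
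$$\int a\,d\nu_J-\frac1{c\log2}\iiint\Delta(u,\hat v,\tau z)\,dz\,dx\,dh .$$
In the continuum $u=0$, so the result is $\int a\,d\nu$.

**The error.** Apply Hoeffding's inequality to each $\psi_k$ on a $1/J$-net of $(x,h)$, and sum over $k$ as in (7). Outside probability $J^{-2}$, we get $|u|,|\hat v-v|\le\lambda=C\sqrt{\log J/J}$ for all $x$, $h$ and $a\in K_\alpha$.

Where $\tau\ge4\lambda$, the $z$-integral differs from $uv/\tau$ by at most $\lambda^2/\tau$. Elsewhere it differs by at most $3\lambda$. By (10), the error is at most
$$C\int_0^2\min(\lambda,\lambda^2/\tau)\,dh\le C\lambda^{1+1/(2d+3)} .$$

**Sampling the hidden layer.** Condition on the input nodes. Since $\alpha>2$, the set $K_\alpha$ is covered by $\exp(C\lambda^{-1}\log J)$ uniform balls of radius $\lambda$. Within a ball whose center gives $\hat v^0$, the integrand $\Delta$ changes by at most $C\lambda$. It changes only on the set $\{|\tau z-\hat v^0|\le C\lambda\}$, which has measure $O(\lambda^{1/(2d+3)})$.

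Apply Hoeffding's inequality to the integrands at the centers and to $\lambda$ times the indicators of these sets. Outside probability $J^{-2}$, all deviations are at most
$$C\lambda\sqrt{\lambda^{-1}\log J/J}\le C\lambda^{3/2}.$$
The total error is therefore still $O(\lambda^{1+1/(2d+3)})$. Since the output is bounded, the same estimate holds in expectation. ∎
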